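# The Price of Aggregating Arbitrary Denoisers on Every Discrete Memoryless Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Given several black-box denoisers and one noisy sequence, can we denoise as well as the best of them, whatever the clean sequence is? Ordentlich (2013) posed this question for discrete memoryless channels and answered it positively for the binary symmetric channel. We settle it for *every finite channel and every bounded loss*. The answer is governed by a *single-letter constant* Γ. Two arbitrary denoisers can be aggregated with vanishing excess loss if and only if Γ = 0. When the number of denoisers grows slowly, the minimax excess loss converges to Γ. Invertibility of the channel does not suffice: on an invertible ternary channel, two denoisers force an excess error rate of 1/16 at every length. For a large class of channels, we also give a polynomial-time aggregate with a PAC-Bayesian guarantee.

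## 1 Introduction

*Aggregation* combines several estimators into one that is nearly as accurate as the best of them. In denoising, this must often be done from a single noisy signal. There is no clean reference, and the candidates read the same data on which they are judged.

Most guarantees for this problem restrict the candidates, for instance to sliding-window rules (Weissman et al., 2005) or affine maps (Dalalyan & Salmon, 2012; Bellec, 2018). These restrictions exclude denoisers with long-range, unstable dependence on their input. Ordentlich (2013) asked whether they can be dropped. Given any two denoisers for a known discrete memoryless channel, is there a third whose expected loss asymptotically matches the better one on every clean sequence? He proved that there is for the binary symmetric channel. To our knowledge, the general question has remained open.

We answer it by determining the *limiting price of aggregation*. The price is an optimization problem over a single use of the channel. It measures the value of side information whose posterior probability does not fluctuate with the noise. Our lower bound holds at every length, and our upper bound makes no assumption on the channel.

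The resulting criterion can be sensitive to the exact transition probabilities. Consider the channel that adds a Bernoulli(p) variable to its input modulo 3, which is invertible for every p. Under Hamming loss, aggregation is *possible for every p ≠ 1/2 and impossible for p = 1/2*. The same obstruction appears in real-valued regression. Under Rademacher noise, combining two arbitrary estimators costs a constant fraction of the total noise energy.

## 2 Related Work

**Universal denoising.** For invertible channels, Weissman et al. (2005) compete with all sliding-window denoisers of slowly growing width. Unbiased loss estimates extend this approach to causal experts (Weissman et al., 2007) and to the choice of window width (Ordentlich et al., 2013). Ordentlich (2013) shows that selection by estimated loss can fail for arbitrary candidates, and repairs it on the binary symmetric channel by randomization. We characterize all channels and losses for which any method can succeed.

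**Aggregation of estimators.** In the sequence model, sharp oracle inequalities without sample splitting are known for projections (Leung & Barron, 2006) and affine estimators (Dalalyan & Salmon, 2012; Bellec, 2018). Peng (2026) studies further aggregation problems for affine estimators, and Bellec & Zhang (2021) analyze selection among Lipschitz estimators. Dalalyan & Salmon (2012, Sec. 3.3) identify general nonlinear estimators as a challenging open direction. Bellec (2018) asks whether dependence on the data raises the price, and shows that it does not for affine estimators, even under sub-Gaussian noise. We show that for general estimators it can make the price linear in the dimension.

**Information-theoretic tools.** Our criterion is a zero-dispersion condition, in the sense of Polyanskiy et al. (2010), on an auxiliary channel. The lower bound combines random binning (Wyner, 1975) with Poisson codebooks (Li & Anantharam, 2021). The upper bound borrows the idea of revealing random coordinates from the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). Pinning describes a perturbed posterior, whereas our problem concerns the unperturbed one. We connect the two through a covariance identity that is a discrete analogue of the second-order Stein formula (Bellec & Zhang, 2021).

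## 3 Background: Aggregation and Bayesian Inference

**Preliminaries and notation.** Let $W(y|x)$ be a known channel between finite alphabets $\mathcal X$ and $\mathcal Y$. We call it *invertible* if its rows are linearly independent. For a distribution $\mu$ on $\mathcal X$, the output law is $\mu W$. The loss is $\ell:\mathcal X\times\mathcal A\to[0,1]$, where $\mathcal A$ is finite, or compact with each $\ell(x,\cdot)$ continuous.

A clean sequence $x\in\mathcal X^n$ produces independent observations $Y_i\sim W(\cdot|x_i)$. A *denoiser* is any, possibly randomized, map $f:\mathcal Y^n\to\mathcal A^n$. Its risk is
$$L(f,x)=\frac1n\sum_{i=1}^n\mathbb E\,\ell(x_i,f(Y)_i).$$

**The price of aggregation.** For $M\ge2$, define
$$R_n(M)=\sup_{f_1,\dots,f_M}\ \inf_f\ \max_{x\in\mathcal X^n}\Big\{L(f,x)-\min_jL(f_j,x)\Big\}.$$
The aggregate $f$ may depend on the candidates and on the channel. Ordentlich's question is whether $R_n(2)\to0$.

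**Connection to Bayesian inference.** For a distribution $\beta$ on $\mathcal X$, let $\phi(\beta)=\min_a\sum_x\beta(x)\ell(x,a)$. The Bayes risk for $X_i$ given information $\mathcal G$ is $B(X_i|\mathcal G)=\mathbb E\,\phi(\mathbb P(X_i=\cdot\,|\mathcal G))$. For one use of the channel with prior $\mu$, it equals
$$r(\mu)=\sum_y\min_a\sum_x\mu(x)W(y|x)\ell(x,a).$$
The function $r$ is continuous and concave. Standard minimax duality expresses the price as the value of knowing which of $M$ priors generated the signal.

**Lemma 1.** *We have*
$$R_n(M)=\sup\ \frac1n\sum_{i=1}^n\big[B(X_i|Y)-B(X_i|Y,J)\big],\tag{1}$$
*where the supremum is over all laws of $(J,X)$ on $[M]\times\mathcal X^n$, and $Y$ is the channel output for $X$.*

## 4 A Single-Letter Formula for the Price

This section states the main result. All proofs are in Appendix A.

**Flat splits.** Call $\nu$ a *restriction* of $\mu$ if $\nu W=(\mu W)(\,\cdot\,|S)$ for some $S\subseteq\mathcal Y$. A *flat split* of $\mu$ is a finite convex combination $\mu=\sum_zp_z\nu_z$, with all $p_z>0$, in which every $\nu_z$ is a restriction of $\mu$. Define
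$$\Gamma=\sup\Big\{r(\mu)-\sum_zp_z\,r(\nu_z)\Big\},\tag{2}$$
where the supremum is over all $\mu$ and all flat splits of $\mu$.

To interpret this, draw $Z\sim p$, then an input from $\nu_Z$, and then an output $Y$. Put $q=\mu W$, $S_z=\operatorname{supp}(\nu_zW)$ and $c_z=p_z/q(S_z)$. For every $y$ with $q(y)>0$,
$$\mathbb P(Z=z|Y=y)=c_z\mathbf 1\{y\in S_z\},\qquad \sum_zc_z\mathbf 1\{y\in S_z\}=1.\tag{3}$$
The posterior probability of the true $Z$ is thus $c_Z$, whatever the noise does. The constant Γ is the largest reduction in Bayes risk that such a variable can provide.

**Theorem 1.** *For every finite channel and every loss as in Section 3, the following hold.*

*(a) For all $n\ge1$ and $M\ge2$,*
$$R_n(M)\ge\Gamma-\tfrac32\,(|\mathcal X|/M)^{1/3}.$$
*If $\Gamma>0$, then also, for all $n$,*
$$R_n(2)\ge\frac{\Gamma}{2\lceil\log_2(27|\mathcal X|/\Gamma^3)\rceil}.$$

*(b) If $\ln M_n=n^{o(1)}$, then $\limsup_{n\to\infty}R_n(M_n)\le\Gamma$.*

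For part (a), we turn a flat split into a random code. The posterior is uniform over a list of codewords, and the law of the list size depends on neither the noise nor $n$. A label with $M$ values thins this list by a factor of $M$.

For part (b), we enlarge the gap in (1) by erasing $k$ observations on one side and revealing $k$ clean symbols on the other. The log-posterior of the extra information has size $O(k)$. We show that a quantity this small cannot respond in a stable way to a constant fraction of the noise variables. In the limit, this forces the one-coordinate posteriors to form a flat split.

**Corollary 1.** *$R_n(2)\to0$ if and only if $\Gamma=0$. Moreover, $R_n(M_n)\to\Gamma$ whenever $M_n\to\infty$ and $\ln M_n=n^{o(1)}$.*

## 5 An Explicit Aggregate

The aggregate in Theorem 1 comes from the minimax theorem and need not be efficient. We now give an efficient one for invertible channels with a *common output* $y_0$, meaning that $w_0=\min_xW(y_0|x)>0$. This includes invertible channels with positive entries, erasure channels and the Z-channel. We take the candidates to be deterministic. Randomized ones are handled by fixing their seeds.

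**Setup.** Choose $H$ with $\sum_yW(y|x)H(y,x')=\mathbf 1\{x=x'\}$, and put $h=\max_y\sum_x|H(y,x)|$. Write $y^{i\to b}$ for $y$ with its $i$-th symbol replaced by $b$. The unbiased loss estimate of Weissman et al. (2007) and Ordentlich et al. (2013) is
$$\hat\ell_{i,j}(y)=\sum_{x'}H(y_i,x')\sum_bW(b|x')\,\ell\big(x',f_j(y^{i\to b})_i\big).$$
Assume $nw_0\ge1$. Set $\varepsilon=(nw_0)^{-1/2}$, $\alpha=\varepsilon/2$ and $N=\lceil2/\varepsilon\rceil$. Fix $\eta>0$ and a prior $\pi$ with full support on $[M]$.

**Algorithm.** We run exponential weights with fixed share (Herbster & Warmuth, 1998) along progressively overwritten copies of the data. Let $Q_0(y)=\pi$. The random weight vector $Q_{k+1}(y)$ is computed as follows.

1. Draw $I$ uniformly from $[n]$, and compute $Q=Q_k(y^{I\to y_0})$ with fresh randomness.
2. Set $\tilde Q(j)\propto Q(j)\exp(-\eta\hat\ell_{I,j}(y))$.
3. Return $(1-\alpha)\tilde Q+\alpha\pi$.

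At coordinate $i$, the aggregate $\hat f$ draws $k$ uniformly from $\{0,\dots,N-1\}$, draws $j\sim Q_k(Y^{i\to y_0})$, and outputs $f_j(Y)_i$. In total, it calls each candidate $O(|\mathcal Y|n^{3/2})$ times.

**Theorem 2.** *For every $x\in\mathcal X^n$ and every distribution $\rho$ on $[M]$,*
$$L(\hat f,x)\le\sum_j\rho_jL(f_j,x)+\frac{\mathrm{KL}(\rho\|\pi)+1}{\eta\sqrt{nw_0}}+\frac{\eta h^2}2.$$
*With uniform $\pi$ and the best $\eta$, this gives $R_n(M)\le h\sqrt{2(1+\ln M)}\,(nw_0)^{-1/4}$.*

For these channels, the price therefore vanishes throughout the range $\ln M=o(\sqrt n)$.

## 6 Examples

**Binary inputs.** The two rows of an invertible binary-input channel either share an output or have disjoint supports. In the first case Theorem 2 applies, and in the second the input is observed exactly. Aggregation is thus possible on every such channel, for every loss.

**Ternary inputs.** Three input symbols suffice for a counterexample.

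**Proposition 1.** *Let $Y_i=x_i+\xi_i \bmod 3$ with $\xi_i\sim\mathrm{Bernoulli}(p)$. This channel is invertible for every $p$.*

*(a) If $p\ne1/2$, then $\Gamma=0$ for every loss.*

*(b) If $p=1/2$ and the loss is Hamming loss, then $\Gamma=1/2$, and $R_n(2)\ge1/16$ for every $n$.*

This channel has no common output, so the positive answer for $p\neq1/2$ relies on Theorem 1(b).

**Regression with sub-Gaussian noise.** The lower-bound construction extends to real-valued signals.

**Proposition 2.** *Let $Y=\theta+\sigma\xi$, where $\xi$ is uniform on $\{-1,1\}^n$. For every $n$ there are two estimators $f_1,f_2$ such that every estimator $f$ satisfies*
$$\sup_{\theta\in\mathbb R^n}\Big\{\mathbb E\|f(Y)-\theta\|^2-\min_{j=1,2}\mathbb E\|f_j(Y)-\theta\|^2\Big\}\ge\frac{\sigma^2n}5.$$

The order is optimal, since $f(Y)=Y$ has risk $\sigma^2n$. For two affine estimators of bounded operator norm, the price is $O(\sigma^2)$ (Bellec, 2018).

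## 7 Conclusion

We characterized the finite channels and losses for which arbitrary denoisers can be aggregated, and identified the limiting price for slowly growing families. Several finer questions remain open. Theorem 1(b) gives neither a rate nor an efficient algorithm for general channels. We do not know whether the rate in Theorem 2 is optimal. For fixed $M$ and $\Gamma>0$, we bound the asymptotic price but do not determine its exact value.

## Appendix A: Proofs and Derivations

### A.1 Proof of Lemma 1

Fix the candidates. The risk vectors of randomized denoisers form a compact convex subset of $\mathbb R^{\mathcal X^n}$. By the minimax theorem,
$$\inf_f\max_{x,j}\{L(f,x)-L(f_j,x)\}=\max_P\Big\{\min_f\mathbb E_PL(f,X)-\mathbb E_PL(f_J,X)\Big\},$$
where $P$ ranges over laws of $(J,X)$. The first term on the right is $\frac1n\sum_iB(X_i|Y)$. Now take the supremum over the candidates and exchange it with the maximum over $P$. The smallest possible value of $\mathbb E_PL(f_J,X)$ is $\frac1n\sum_iB(X_i|Y,J)$. ∎

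### A.2 Proof of Theorem 1(a)

**Step 1 (A random code).** Fix a flat split and $\lambda>0$. Draw the triples $(Z_i,X_i,Y_i)$, $i\le n$, independently from $p_z\nu_z(x)W(y|x)$. Draw $J$ uniformly from $[M]$, independently of them.

For a word $z=(z_1,\dots,z_n)$, put $c(z)=\prod_ic_{z_i}$. Say that $z$ *fits* $y$ if $y_i\in S_{z_i}$ for all $i$. By (3),
$$\mathbb P(Z=z|Y=y)=c(z)\mathbf 1\{z\text{ fits }y\}.\tag{4}$$
Let $\Pi(z,j)$ be Poisson variables with means $\lambda c(z)/M$, independent of each other and of everything above. The *code* is the multiset of labelled words $C=\Pi+\delta_{(Z,J)}$.

Conditionally on $C$, the sequence $Y$ is still the channel output for $X$. Applying Lemma 1 for each value of $C$ and averaging gives
$$R_n(M)\ge\frac1n\sum_i\big[B(X_i|Y,C)-B(X_i|Y,C,J)\big].\tag{5}$$

**Step 2 (The posterior).** The formula for Poisson probabilities gives
$$\mathbb P(C=\omega\,|\,Z=z,J=j,Y=y)=\mathbb P(\Pi=\omega)\,\frac{\omega(z,j)}{\lambda c(z)/M}.$$
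The factor $c(z)$ cancels against (4). Given $(Y,C)$, the pair $(Z,J)$ is therefore uniform on the entries of $C$ that fit $Y$, counted with multiplicity. Given $J$ as well, it is uniform on the fitting entries with label $J$.

Now condition only on $Y=y$. By (4), the fitting entries of $\Pi$ have total intensity $\lambda$. Hence the fitting words of $C$ are $1+\mathrm{Poisson}(\lambda)$ independent draws from (4), one of them being $Z$. Those with label $J$ are $1+\mathrm{Poisson}(\lambda/M)$ such draws.

Let $\beta(z,y)=\mathbb P(X_1=\cdot\,|Z_1=z,Y_1=y)$. Given $(Z,Y,C,J)$, the symbol $X_i$ has law $\beta(Z_i,Y_i)$. Define
$$b_l=\mathbb E\,\phi\Big(\frac1l\sum_{t=1}^l\beta(Z^t,Y_1)\Big),\qquad g(\lambda)=\mathbb E\,b_{1+\mathrm{Poisson}(\lambda)},$$
where $Z^1,Z^2,\dots$ are conditionally independent copies of $Z_1$ given $Y_1$. Then (5) becomes
$$R_n(M)\ge g(\lambda)-g(\lambda/M).\tag{6}$$

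**Step 3 (Estimating the two risks).** We have $b_1=\sum_zp_zr(\nu_z)$ and $0\le b_l\le1$. Thus $g(\lambda/M)\le b_1+\lambda/M$.

Given $Y_1$, the average in the definition of $b_l$ has mean $\mathbb P(X_1=\cdot\,|Y_1)$ and mean squared Euclidean deviation at most $1/l$. Since $|\phi(\beta)-\phi(\beta')|\le\frac12\|\beta-\beta'\|_1$, we get $b_l\ge r(\mu)-\frac12\sqrt{|\mathcal X|/l}$. Also,
$$\mathbb E\frac1{1+\mathrm{Poisson}(\lambda)}=\frac{1-e^{-\lambda}}\lambda\le\frac1\lambda.\tag{7}$$
By Jensen's inequality, $g(\lambda)\ge r(\mu)-\frac12\sqrt{|\mathcal X|/\lambda}$. Choosing $\lambda=|\mathcal X|^{1/3}M^{2/3}$ gives
$$g(\lambda)-g(\lambda/M)\ge r(\mu)-\sum_zp_zr(\nu_z)-\tfrac32(|\mathcal X|/M)^{1/3}.$$
Taking the supremum over flat splits proves the first claim.

For $M=2^m$, the left side is a sum of $m$ differences $g(\lambda')-g(\lambda'/2)$, each at most $R_n(2)$ by (6). Therefore $mR_n(2)\ge\Gamma-\frac32(|\mathcal X|/2^m)^{1/3}$. For $m=\lceil\log_2(27|\mathcal X|/\Gamma^3)\rceil$, the right side is at least $\Gamma/2$. ∎

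### A.3 Proof of Theorem 1(b)

For each $n$, take a law of $(J,X)$ whose gap in (1) is at least $R_n(M_n)-1/n$. Let $w$ be the smallest positive entry of $W$. Constants in $O(\cdot)$ depend only on $W$.

Reorder the coordinates by an independent uniform permutation. This permutation is implicitly included in every conditioning below, and unconditional expectations average over it. The laws of the quantities below are then invariant under relabelling the coordinates.

**Step 1 (Erasing and revealing).** For $A\subset[n]$ and $i\notin A$, let $E=[n]\setminus(A\cup\{i\})$ and define
$$V_i^A=\mathbb P(X_i=\cdot\,|Y_E),\qquad U_i^A=\mathbb P(X_i=\cdot\,|Y_E,J,X_A),\qquad T_i^A=(V_i^A,U_i^A).$$
The pair $T_i^A$ involves neither $Y_i$ nor $Y_A$. By memorylessness, adding $Y_A$ to the conditioning does not change $U_i^A$. Hence, for $A\subseteq A'\not\ni i$, the sequence $V_i^{A'},V_i^A,U_i^A,U_i^{A'}$ is a martingale.

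The number $e_k=\mathbb E\|U_i^A\|^2-\mathbb E\|V_i^A\|^2\in[0,1]$ depends only on $k=|A|$. Orthogonality of martingale increments gives
$$\mathbb E\|T_i^{A'}-T_i^A\|^2=e_{|A'|}-e_{|A|}.\tag{8}$$
In particular, $e_k$ is nondecreasing.

Given $X_i$, the observation $Y_i$ is independent of all other variables. The gap in (1) therefore equals $\mathbb E[r(V_n^\varnothing)-r(U_n^\varnothing)]$. By concavity of $r$, for every $k<n$,
$$R_n(M_n)-\frac1n\le\mathbb E\big[r(V_n^{[k]})-r(U_n^{[k]})\big].\tag{9}$$

**Step 2 (Choosing two scales).** Let $k_0=\lceil\ln M_n+\ln n\rceil$ and $k_{t+1}=k_t^4$. For large $n$, let $m$ be the largest index with $k_m\le n/2$. Since $\ln k_0=o(\ln n)$, we have $m\to\infty$.

Some $t<m$ satisfies $e_{k_{t+1}}-e_{k_t}\le1/m$. Put $k=k_t$. Some integer $K\in[k,k^4)$ satisfies $e_{K+1}-e_K\le1/(k^4-k)$. Thus
$$e_K-e_k\le\frac1m,\qquad e_{K+1}-e_K\le\frac2{k^4},\qquad\frac1{n-K}\le\frac1{k^4}.\tag{10}$$
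Also, $k\ge\ln M_n$ and $k\to\infty$.

**Step 3 (Testing the response to the noise).** Fix symbols $x,y,y'$ with $W(y|x)>0$ and $W(y'|x)>0$. For distributions $v,u$ on $\mathcal X$ and $x'\in\mathcal X$, define
$$D(v,u,x')=\mathbf 1\{x'=x\}\Big[\ln\frac{uW(y)}{vW(y)}-\ln\frac{uW(y')}{vW(y')}\Big],$$
with $D=0$ if $u(x)v(x)=0$. Both $uW(y)$ and $uW(y')$ lie in $[w\,u(x),1]$, and likewise for $v$. If $P$ is any posterior for $X_i$, then
$$\mathbb E[\mathbf 1\{X_i=x\}\ln^2P(x)]=\mathbb E[P(x)\ln^2P(x)]\le1.$$
Consequently,
$$\|D(T_i^A,X_i)\|_{L^2}\le2+2\ln(1/w).\tag{11}$$

We claim that every 1-Lipschitz function $\psi$ with $|\psi|\le1$ satisfies
$$\mathbb E\big[\psi(T_n^{[k]})\,D(T_n^{[k]},X_n)\big]=O(k^{-1}+m^{-1/2}).\tag{12}$$

To prove this, let $G=-\ln\mathbb P(J,X_{[k]}\,|\,Y_{k+1},\dots,Y_n)$, evaluated at the realized values. The pair $(J,X_{[k]})$ takes at most $N_0=M_n|\mathcal X|^k$ values, so $\mathbb P(G>\ln N_0+s)\le e^{-s}$. Since $G\ge0$,
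$$\|G\|_{L^2}\le\ln N_0+\sqrt2=O(k).$$
For $i>K$, Bayes' rule gives
$$G=G_i-\ln\frac{U_i^{[k]}W(Y_i)}{V_i^{[k]}W(Y_i)},\tag{13}$$
where $G_i$ is defined like $G$ but without conditioning on $Y_i$.

Let $\mathbb E_i$ integrate out $Y_i\sim W(\cdot|X_i)$ with all other variables fixed. For $i>K$, put
$$\tau_i=\mathbf 1\{X_i=x\}\Big(\frac{\mathbf 1\{Y_i=y\}}{W(y|x)}-\frac{\mathbf 1\{Y_i=y'\}}{W(y'|x)}\Big),\qquad s_i=\psi(T_i^{[K]})\,\tau_i.$$
Then $|\tau_i|\le1/w$ and $\mathbb E_is_i=0$. Let $\bar s$ be the average of the $s_i$ over $i>K$. Applying $\mathbb E_i$ to $s_iG$ and using (13) and symmetry, we obtain
$$\mathbb E[\bar s\,G]=-\mathbb E\big[\psi(T_n^{[K]})\,D(T_n^{[k]},X_n)\big].\tag{14}$$

Next we bound $\mathbb E\bar s^2$. For distinct $i,j>K$, define $s_{ij}=\psi(T_i^{[K]\cup\{j\}})\,\tau_i$. This variable may depend on $X_j$, but it does not depend on $Y_j$. It also satisfies $\mathbb E_is_{ij}=0$. Therefore
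$$\mathbb E[s_{ij}s_j]=\mathbb E[s_is_{ji}]=\mathbb E[s_{ij}s_{ji}]=0.$$
By the Cauchy–Schwarz inequality and (8),
$$\mathbb E[s_is_j]=\mathbb E[(s_i-s_{ij})(s_j-s_{ji})]\le\frac{e_{K+1}-e_K}{w^2}.$$
Adding the diagonal terms and using (10) gives $\mathbb E\bar s^2\le3/(w^2k^4)$.

The quantity in (14) is thus at most $\|\bar s\|_{L^2}\|G\|_{L^2}=O(1/k)$ in absolute value. By (8), (10) and (11), replacing $\psi(T_n^{[K]})$ with $\psi(T_n^{[k]})$ changes it by $O(m^{-1/2})$. This proves (12).

**Step 4 (Passing to the limit).** Take a subsequence along which $R_n(M_n)$ tends to its limit superior. By compactness, we may assume that $(V_n^{[k]},U_n^{[k]},X_n)$ converges in law along it, to some $(V,U,X_*)$. Testing against continuous functions shows that the posterior identities persist in the limit:
$$\mathbb P(X_*=\cdot\,|V,U)=U,\qquad\mathbb E[U|V]=V.$$
In particular, almost surely $\operatorname{supp}U\subseteq\operatorname{supp}V$ and $U(X_*)V(X_*)>0$.

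It follows that $D$ is almost surely continuous at $(V,U,X_*)$. The bound (11) provides uniform integrability, so (12) yields $\mathbb E[\psi(V,U)D(V,U,X_*)]=0$ for every Lipschitz $\psi$. Lipschitz functions determine finite signed measures, so almost surely
$$\mathbb E[D(V,U,X_*)|V,U]=U(x)D(V,U,x)=0.$$
There are finitely many triples $(x,y,y')$. Hence, almost surely, for each $x\in\operatorname{supp}U$ the ratio $UW(y)/VW(y)$ takes a single value $a(x)>0$ on $\{y:W(y|x)>0\}$.

**Step 5 (Extracting a flat split).** Condition on $V=\mu$. Partition $\operatorname{supp}U$ into the level sets $F_a=\{x:a(x)=a\}$, and let $S_a$ be the set of outputs reachable from $F_a$. The ratio $UW/\mu W$ equals $a$ on $S_a$, so the sets $S_a$ are disjoint. Therefore
$$U(F_a)\cdot\big(U(\cdot|F_a)W\big)=\mathbf 1_{S_a}\,UW=a\,\mathbf 1_{S_a}\,\mu W.$$
This shows that $U(\cdot|F_a)$ is a restriction of $\mu$.

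Given $U$, let $\nu=U(\cdot|F_a)$ with probability $U(F_a)$. Conditionally on $V=\mu$, we have $\mathbb E\nu=\mu$, and concavity gives $\mathbb Er(\nu)\le\mathbb Er(U)$. The restrictions of $\mu$ form a finite union of polytopes, which is compact. By Carathéodory's theorem, $(\mathbb E\nu,\mathbb Er(\nu))$ is a finite convex combination of points $(\nu_z,r(\nu_z))$ in which each $\nu_z$ is a restriction of $\mu$. This is a flat split, so
$$r(\mu)-\mathbb E[r(U)|V=\mu]\le\Gamma.$$
Averaging over $V$ gives $\mathbb E[r(V)-r(U)]\le\Gamma$. Since $r$ is continuous, passing to the limit in (9) completes the proof. ∎

Corollary 1 follows by combining parts (a) and (b).

### A.4 Proof of Theorem 2

Fix $x$ and $\rho$, and put $\kappa=\mathrm{KL}(\rho\|\pi)$. Let $\Phi_k=\mathrm{KL}(\rho\|Q_k(Y))$. With $I,Q,\tilde Q$ taken from the computation of $Q_{k+1}(Y)$, let $\Phi_k'=\mathrm{KL}(\rho\|Q)$ and $\tilde\Phi_{k+1}=\mathrm{KL}(\rho\|\tilde Q)$. Let $\Delta_k$ be the risk of the aggregate run with depth $k$, minus $\sum_j\rho_jL(f_j,x)$.

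**Step 1 (Exponential update).** Since $|\hat\ell_{i,j}|\le h$, Hoeffding's lemma gives
$$\tilde\Phi_{k+1}-\Phi_k'\le\eta\sum_j(\rho_j-Q(j))\,\hat\ell_{I,j}(Y)+\eta^2h^2/2.$$
The definition of $H$ gives $\mathbb E_i\hat\ell_{i,j}(Y)=\mathbb E_i\ell(x_i,f_j(Y)_i)$, where $\mathbb E_i$ again integrates out $Y_i$. Because $Q$ does not depend on $Y_I$,
$$\eta\Delta_k\le\mathbb E\Phi_k'-\mathbb E\tilde\Phi_{k+1}+\eta^2h^2/2.\tag{15}$$

**Step 2 (Mixing with the prior).** The map $Q\mapsto e^{-\mathrm{KL}(\rho\|Q)}$ is a multiple of a weighted geometric mean, so it is concave. Thus $e^{-\Phi_k}\ge(1-\alpha)e^{-\tilde\Phi_k}+\alpha e^{-\kappa}$ for $k\ge1$. Rearranging and using $\ln(1-t)\le-t$ gives
$$\tilde\Phi_k\ge\Phi_k+\alpha e^{\Phi_k-\kappa}+\ln(1-\alpha).\tag{16}$$

**Step 3 (Change of measure).** Relative to the law of $Y$, the law of $Y^{I\to y_0}$ has density
$$\Lambda=\frac1n\sum_i\frac{\mathbf 1\{Y_i=y_0\}}{W(y_0|x_i)}.$$
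Hence $\mathbb E\Phi_k'=\mathbb E[\Lambda\Phi_k]$. We have $\mathbb E\Lambda=1$ and $\operatorname{Var}\Lambda\le\varepsilon^2$. So $d=(\Lambda-1)_+$ satisfies $\mathbb Ed\le\varepsilon/2$ and $\mathbb Ed^2\le\varepsilon^2$.

Since $\Phi_k\ge0$ and $\sup_t(dt-\alpha e^t)=d\ln\frac d{e\alpha}\le\frac{d^2}{e^2\alpha}$,
$$\mathbb E\big[(\Lambda-1)\Phi_k-\alpha e^{\Phi_k-\kappa}\big]\le\frac{\varepsilon\kappa}2+\frac{\varepsilon^2}{e^2\alpha}.$$
Sum (15) over $0\le k<N$, insert (16), and use $\Phi_0'=\kappa$ and $\Phi_N\ge0$. This gives
$$\frac\eta N\sum_{k<N}\Delta_k\le\frac\kappa N+\frac{\varepsilon\kappa}2+\frac{\varepsilon^2}{e^2\alpha}-\ln(1-\alpha)+\frac{\eta^2h^2}2.$$
The first two terms total at most $\varepsilon\kappa$. Since $\alpha=\varepsilon/2\le1/2$, the next two total at most $(2e^{-2}+\ln2)\varepsilon<\varepsilon$. Dividing by $\eta$ proves the theorem. ∎

### A.5 Proof of Proposition 1

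The determinant of the channel is $p^3+(1-p)^3>0$.

(a) For $p\in\{0,1\}$, the function $r$ is linear, so $\Gamma=0$. Let $0<p<1$ and consider a flat split with some $\nu_z\ne\mu$. By invertibility, $S_z$ is a proper subset of $\operatorname{supp}q$. Every output law has at least two support points, so $S_z$ is a pair and $q$ has full support.

By (3), the three pairs carry equal total $c$-weight, so all three occur in the split. The only input law with output support $\{x,x+1\}$ is $\delta_x$. Hence $q(x+1)/q(x)=p/(1-p)$ for all three $x$. Multiplying these identities forces $p=1/2$.

(b) The uniform law splits flatly into the three point masses, and this split has value $1/2$. Since $0\le r\le1/2$, we get $\Gamma=1/2$.

For this split, $b_1=0$ and $b_2=1/4$. The sequence $b_l$ is nondecreasing, because $\phi$ is concave and an average of $l+1$ terms is the mean of its leave-one-out averages. Since $\mathrm{Poisson}(\lambda)$ stochastically dominates $\mathrm{Poisson}(\lambda/2)$, (6) gives
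$$R_n(2)\ge(b_2-b_1)\big(e^{-\lambda/2}-e^{-\lambda}\big).$$
At $\lambda=2\ln2$, this equals $1/16$. ∎

### A.6 Proof of Proposition 2

After shifting and scaling, the noise is uniform on $\{0,1\}^n$ and $\sigma^2=1/4$. Apply the construction of Appendix A.2 to addition of this noise modulo an integer $m\ge3$. Use $M=2$ and the flat split of the uniform law into point masses. Regard the inputs as integers in $\{0,\dots,m-1\}$.

Let $\mathcal E$ be the event that no output is $0$ modulo $m$. It has probability $(1-1/m)^n$. On $\mathcal E$, the real and the modular observations coincide, and so do the corresponding posteriors. Given such an output $y$, the $i$-th symbols of the fitting words are independent and uniform on $\{y_i-1,y_i\}$. With a list of size $l$, the expected posterior variance of $X_i$ is therefore $\sigma^2(1-1/l)$.

Off $\mathcal E$, revealing $J$ cannot increase the conditional Bayes risk. By (7), the total reduction in Bayes risk from revealing $J$, averaged over the code, is at least
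$$\sigma^2n\Big(1-\frac1m\Big)^n\Big[\frac{1-e^{-\lambda/2}}{\lambda/2}-\frac{1-e^{-\lambda}}\lambda\Big]=\sigma^2n\Big(1-\frac1m\Big)^n\frac{(1-e^{-\lambda/2})^2}\lambda.$$
At $\lambda=5/2$, the last factor exceeds $0.203$. For large $m$, some code therefore gives a reduction of at least $\sigma^2n/5$.

Fix this code, and let $f_j$ be the posterior mean given the observation and $J=j$. Under the resulting prior, the risk of every estimator exceeds that of $f_J$ by at least $\sigma^2n/5$ on average. Hence, at some $\theta$, it exceeds the smaller of the two candidates' risks by at least this amount. ∎
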